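\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,mathrsfs}
\newtheorem{Theo}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\As}[1]{$(\mathscr{A}_{#1})$}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cost}{\operatorname{cost}}

\begin{document}

\begin{center}
{\Large\textbf{A minimax truncation basis for functional average variance estimation, without conditions on the spectrum}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} Functional inverse regression methods are computed on a finite-dimensional subspace. We construct one that is optimal without any alignment between the covariance operator and the smoothness class. First, in a Gaussian linear inverse problem with a compact operator and quadratic loss, every linear estimator is matched within a factor $10$, at every parameter value, by unpenalized least squares on a suitable subspace. Next, we study functional average variance estimation (FAVE) with a fixed bandwidth, for sub-Gaussian predictors under linearity, constant variance and quantitative coverage conditions. The index functions lie in a known ellipsoid with semi-axes $O(j^{-1/2})$, such as a Sobolev ball of order $s\geq 1/2$. For every injective covariance operator, FAVE on a data-driven subspace estimates the EDR space at a rate given by an explicit trace ratio. If the class is nondegenerate, no estimator has a better rate, even when the covariance is known.

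\section{Introduction}

Let $Y$ be a real response and $X$ a random curve in $\cH=L^2([0,1])$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\Vert\cdot\Vert$. A standard compromise between linear and fully nonparametric functional regression is the model
\begin{equation}\label{reg}
Y=g(\langle\beta_1,X\rangle,\dots,\langle\beta_K,X\rangle,\varepsilon),
\end{equation}
where the link $g$ is unknown and the noise $\varepsilon$ is independent of $X$. The target is the effective dimension reduction (EDR) space $\Im$ spanned by $\beta_1,\dots,\beta_K$. Sliced inverse regression (Li \cite{li}) and sliced average variance estimation (Cook and Weisberg \cite{cook}) were adapted to curves by Ferr\'e and Yao \cite{ferre} and by Lian and Li \cite{lian}. Affossogbe, Nkiet and Ogouyandjou \cite{ano} introduced a kernel version of the second method, called FAVE. All these methods begin by projecting the curves onto $D$ basis functions. The simulations of \cite{ano} show that the result depends on the basis (principal components or B-splines) and on $D$, and the choice of $D$ is left open there.

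The available theory of truncation assumes that a good basis is already at hand. Chen et al.\ \cite{chen} proved that functional sliced inverse regression is minimax when the eigenvalues of the covariance operator $\Gamma$ have polynomial gaps and the $\beta_k$ have rapidly decreasing coefficients \emph{in the eigenbasis of $\Gamma$}. In the linear model, Cardot and Johannes \cite{cardot} use a fixed basis tied to $\Gamma$ by a link condition. Without such a condition, least squares on a fixed basis may diverge (Seidman \cite{seidman}); Kindermann \cite{kindermann} reviews the criteria for its convergence. Roughness penalties are minimax for prediction without alignment (Cai and Yuan \cite{cai}), and give upper bounds for a single index with Gaussian predictors \cite{bms}. For estimating the functions themselves, however, they can lose a power of the sample size, as we show in Section 5.

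The difficulty is that three quadratic forms are involved: the loss, the covariance and the smoothness norm. When a single basis diagonalizes them, truncation is minimax up to a constant, by Donoho, Liu and MacGibbon \cite{dlm}. Likewise, principal component regression is within a factor $4$ of ridge regression \cite{dhillon}. For three general forms, Juditsky and Nemirovski \cite{jn} and Pathak, Wainwright and Xiao \cite{pwx} characterized the minimax risk of linear models by variational problems. Their estimators are linear shrinkage rules built from the design or from its law, and they do not provide a subspace on which a nonlinear method such as FAVE can be run.

In this paper we prove that such a subspace always exists, and we construct it. In the linear problem, truncation matches any given linear estimator within a factor $10$, at every parameter value. In model (\ref{reg}), under the assumptions of Section 2, FAVE on a subspace chosen from the data attains the minimax rate over a known, nondegenerate ellipsoid with semi-axes $O(j^{-1/2})$. No eigenvalue gap, decay rate or alignment is required of $\Gamma$. To the best of our knowledge, both results are new.

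Section 2 gives the assumptions, and Section 3 defines the estimator and its subspace. The theorems are stated in Section 4 and illustrated in Section 5. Section 6 contains the proofs.

\section{Functional average variance and truncation}

Put $\langle u,v\rangle_\Gamma=\langle\Gamma u,v\rangle$, and let $\Vert\cdot\Vert_\Gamma$ be the associated seminorm. The dimension $K$ of $\Im$ is known. Let $T\in\mathbb{R}^K$ be the vector of the inner products of $X$ with a $\Gamma$-orthonormal basis of $\Im$.

We fix a bandwidth $h>0$, a trimming level $\tau>0$, and a Lipschitz kernel $\cK\geq0$ supported in $[-1,1]$ with $\cK(0)>0$. Write $\cK_h=h^{-1}\cK(\cdot/h)$, $f(y)=\E\cK_h(Y-y)$ and $f_\tau=\max(f,\tau)$. For a random vector $Z$ with $\E ZZ^\top=I$, put
\[
m_Z(y)=\E[\cK_h(Y-y)Z],\qquad M_Z(y)=\E[\cK_h(Y-y)ZZ^\top],
\]
\[
r_Z=\frac{m_Z}{f_\tau},\qquad C_Z=\frac{M_Z}{f_\tau}-r_Zr_Z^\top,\qquad
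G_Z=\E\big[(2r_Zr_Z^\top+C_Z^2)(Y)\big]-I .
\]
Smoothness is described by a known orthonormal basis $(e_j)$ of $\cH$ and known semi-axes $a_1\geq a_2\geq\dots>0$ tending to zero:
\begin{equation}\label{ell}
\Vert\beta\Vert_\cW^2=\sum_j a_j^{-2}\langle\beta,e_j\rangle^2,\quad
\cW=\{\Vert\beta\Vert_\cW<\infty\},\quad \cE=\{\Vert\beta\Vert_\cW\leq1\}.
\end{equation}
Our assumptions involve positive constants $\sigma$, $\gamma$ and $L$.

\bigskip
\noindent\As1: $\E X=0$, $\Gamma$ is injective, $\tr\Gamma\leq1$, and the sub-Gaussian norm of $\langle u,X\rangle$ satisfies $\Vert\langle u,X\rangle\Vert_{\psi_2}\leq\sigma\Vert u\Vert_\Gamma$ for all $u\in\cH$;

\bigskip
\noindent\As2: $\E(X|T)$ is linear in $T$, and $Var(X|T)$ is nonrandom;

\bigskip
\noindent\As3: $G_T\succeq\gamma I$, and $\Vert\beta\Vert_\Gamma\geq\gamma\Vert\beta\Vert$ for all $\beta\in\Im$;

\bigskip
\noindent\As4: $a_j\leq Lj^{-1/2}$ for all $j$, and the unit vectors of $\Im$ belong to $\cE$.

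\bigskip
\noindent The bound on $\tr\Gamma$ only fixes the scale. Sobolev balls of order $s\geq1/2$ have semi-axes as in \As4. Outside Section 5, $c$ and $C$ denote positive constants that depend only on $K,\sigma,\gamma,L,h,\tau$ and $\cK$. In particular, they do not depend on $\Gamma$.

\begin{remark}\rm
The first part of \As3 is the coverage condition. As $h,\tau\to0$, the universal $L^p$ consistency of kernel smoothing \cite{devroye} gives $G_T\to\E[(I-Var(T|Y))^2]$. The rank condition of \cite{ano} says that this limit is positive definite. It therefore implies \As3, for some $\gamma>0$, at all small enough fixed $h$ and $\tau$. We need no density for $Y$ and no smoothness of the link.
\end{remark}

Let $S$ be a finite-dimensional subspace on which $\Vert\cdot\Vert_\Gamma$ is a norm. We denote by $\Pi_S$ the orthogonal projector onto $S$ and by $P_S$ the $\Gamma$-orthogonal one. For a $\Gamma$-orthonormal basis $(\psi_i)$ of $S$, put
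\[
V(S)=\sum_i\Vert\psi_i\Vert^2 .
\]
This is the trace of the inverse of $\Pi_S\Gamma\Pi_S$ on $S$. These quantities describe truncation in the linear inverse problem
\begin{equation}\label{lin}
\mathbf{y}=\Gamma^{1/2}\beta+n^{-1/2}\xi,
\end{equation}
where $\xi$ is Gaussian white noise. Indeed, least squares on $S$ has mean squared error
\[
\mathscr{R}_n(S,\beta)=\Vert\beta-P_S\beta\Vert^2+V(S)/n .
\]

\section{Kernel estimator and choice of the basis}

Let $(X_i,Y_i)_{1\leq i\leq 2n}$ be independent copies of $(X,Y)$. Given $S$, let $Z_i$ be the vector of the inner products of $X_i$ with a basis of $S$. Define $\widehat f,\widehat m,\widehat M,\widehat r,\widehat C$ like $f,m_Z,M_Z,r_Z,C_Z$, with averages over $i\leq n$ in place of expectations, and put
\[
\widehat\Sigma=\frac1n\sum_{i=1}^nZ_iZ_i^\top,\qquad
\widehat G=\frac1n\sum_{i=1}^n\big(2\widehat r\,\widehat r^\top+\widehat C\widehat\Sigma^{-1}\widehat C\big)(Y_i)-\widehat\Sigma .
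\]
The $K$ leading eigenvectors of $\widehat\Sigma^{-1}\widehat G$ are the coordinates of $K$ elements of $S$. Their span $\widehat\Im_S$ does not depend on the basis of $S$. It is the FAVE estimator of \cite{ano}, with the empirical covariance inverted on $S$. When it is not defined, we take any $K$-dimensional space. The loss is the operator norm $d(E,F)=\Vert\Pi_E-\Pi_F\Vert_\infty$. For $K$-dimensional spaces it equals the largest distance from a unit vector of $E$ to $F$, and it is within a factor $\sqrt{2K}$ of the Hilbert--Schmidt loss.

\bigskip
\noindent\textbf{The rate.} We call a finite family $(\psi_i)$ \emph{admissible} if its Gram matrix for $\langle\cdot,\cdot\rangle_\Gamma$ is at most the identity. Define
\begin{equation}\label{rate}
R_n=\sup\left\{\frac{\sum_i\Vert\psi_i\Vert^2}{n+\sum_i\Vert\psi_i\Vert_\cW^2}\ :\ (\psi_i)\subset\cW\text{ admissible}\right\}.
\end{equation}
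Clearly $0<R_n\leq a_1^2$. In finite dimension, with $\Gamma$ invertible and $\Lambda=\operatorname{diag}(a_j^{-2})$, this number is the root of
\[
nR=\tr\big[\Gamma^{-1/2}(I-R\Lambda)\Gamma^{-1/2}\big]_+ .
\]

\noindent\textbf{The subspace.} Put $R=R_n$. As in Yuan and Cai \cite{yuan}, we first diagonalize the compact form $\langle\cdot,\cdot\rangle_\Gamma$ in the Hilbert space $\cW$, with eigenvalues $\mu_1\geq\mu_2\geq\cdots$. Let $\cW_0$ be the spectral subspace where $n\mu<1$. For $k\geq1$, let $\cW_k$ be the one where $2^{k-1}\leq n\mu<2^k$. The blocks $\cW_k$, $k\geq1$, have finite total dimension.

We then decide what to discard, starting from the least informative block. Let
\[
q(x)=\Vert x\Vert^2-2R\Vert x\Vert_\cW^2,\qquad N_0=\cW_0 .
\]
For $k=1,2,\dots$, consider the Schur complement
\begin{equation}\label{schur}
q_k(y)=\max\{q(x+y):x\in N_0\oplus\dots\oplus N_{k-1}\},\qquad y\in\cW_k .
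\end{equation}
Diagonalize this quadratic form with respect to $\langle\cdot,\cdot\rangle_\Gamma$ on $\cW_k$. The eigenvectors with negative eigenvalues span $N_k$, and the others span $S_k$. Our subspace is
\[
S^{(n)}=\bigoplus_{k\geq1}S_k .
\]
Thus a direction is discarded only if the loss remains controlled by the smoothness norm on everything discarded so far. Lemma \ref{key} shows that (\ref{schur}) is well defined.

\bigskip
\noindent\textbf{The data-driven estimator.} Carry out the same construction with
$\widetilde\Gamma=n^{-1}\sum_{i>n}X_i\otimes X_i$
in place of $\Gamma$, and write $\widetilde R_n$ for the resulting value of (\ref{rate}). Enlarge the subspace so obtained by all the empirical blocks with $2^{k-1}\geq\sqrt n$, and call the result $\widetilde S$. Our estimator is $\widehat\Im=\widehat\Im_{\widetilde S}$. Its basis and its dimension are determined by $\cE$ and the data.

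\section{Study of the risk}

We begin with problem (\ref{lin}). A linear estimator $A\mathbf{y}$ has risk $\Vert\beta-A\Gamma^{1/2}\beta\Vert^2+\Vert A\Vert_{hs}^2/n$, where $\Vert\cdot\Vert_{hs}$ is the Hilbert--Schmidt norm.

\begin{Theo}\label{t1}
Let $\Gamma$ be any compact nonnegative operator on $\cH$, and $A$ any Hilbert--Schmidt operator. There is a finite-dimensional subspace $S$, on which $\Vert\cdot\Vert_\Gamma$ is a norm, such that
\[
\Vert\beta-P_S\beta\Vert^2\leq8\Vert\beta-A\Gamma^{1/2}\beta\Vert^2\quad\text{for all }\beta\in\cH,
\qquad V(S)\leq10\Vert A\Vert_{hs}^2 .
\]
\end{Theo}

\begin{remark}\rm
Consequently, over any parameter set, the best truncation is within a factor $10$ of the best linear estimator. This covers smoothing splines and Gaussian posterior means with fixed tuning parameters. When $A$ and $\Gamma$ are diagonal in one basis, it suffices to round the shrinkage factors to $0$ or $1$, as in \cite{dlm,dhillon}. We do not claim that the constants are sharp.
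\end{remark}

\begin{Theo}\label{t2}
Let $\Gamma$ be compact, nonnegative and injective, and let $\cE$ be any ellipsoid (\ref{ell}). In problem (\ref{lin}), for all $n\geq1$,
\[
0.3\,R_n\leq\inf_{\widehat\beta}\sup_{\beta\in\cE}\E\Vert\widehat\beta-\beta\Vert^2\leq\sup_{\beta\in\cE}\mathscr{R}_n(S^{(n)},\beta)\leq9R_n .
\]
Moreover, there are an orthonormal basis $(\chi_j)$ of $\cH$, not depending on $n$, and integers $D_n$ such that, for all $n\geq1$,
\[
\sup_{\beta\in\cE}\mathscr{R}_n\big(\operatorname{span}(\chi_1,\dots,\chi_{D_n}),\beta\big)\leq17R_n .
\]
Finally, $R_n\to0$ and $nR_n\to\infty$.
\end{Theo}

\noindent Other expressions for the order of this minimax risk follow from \cite{jn,pwx}. What Theorem \ref{t2} adds is that truncation attains it. We now return to model (\ref{reg}). On every subspace, FAVE obeys the risk bound of least squares in (\ref{lin}).

\begin{Theo}\label{t3}
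Assume \As1 to \As3. Let $S\neq\{0\}$ be a nonrandom finite-dimensional subspace, and put $b_S=\sup\{\Vert\beta-P_S\beta\Vert:\beta\in\Im,\ \Vert\beta\Vert=1\}$. Then, for $1\leq p\leq n^{1/4}$,
\[
\big(\E\,d^{2p}(\widehat\Im_S,\Im)\big)^{1/p}\leq C\Big(b_S^2+\frac{p\,V(S)}{n}\Big).
\]
\end{Theo}

\noindent The next theorem is our main result on the EDR space. Let $\mathscr{P}(\Gamma)$ be the set of laws of $(X,Y)$, with covariance operator $\Gamma$, that satisfy (\ref{reg}) and \As1 to \As4.

\begin{Theo}\label{t4}
Let $\Gamma$ be any injective covariance operator with $\tr\Gamma\leq1$.

\noindent(i) For every law in $\mathscr{P}(\Gamma)$, every $n\geq1$ and $1\leq p\leq n^{1/4}$,
\[
\big(\E\,d^{2p}(\widehat\Im,\Im)\big)^{1/p}\leq CpR_n .
\]
(ii) Suppose that the class is nondegenerate in the following sense: $\sigma\geq2$, $\gamma\leq1/10$, $\tau h\leq2^{-K}\cK(0)$, and there is a $K$-dimensional space $\Im_0$ on which $\Vert\beta\Vert_\cW\leq\Vert\beta\Vert/2$ and $\Vert\beta\Vert_\Gamma\geq2\gamma\Vert\beta\Vert$. Then every estimator $\widehat E$ based on the $2n$ observations, even one that uses $\Gamma$, satisfies
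\[
\sup_{\mathscr{P}(\Gamma)}\E\,d^2(\widehat E,\Im)\geq cR_n-C/n .
\]
In this case $R_n$ is the minimax rate as $n\to\infty$, and $\widehat\Im$ attains it.
\end{Theo}

\noindent If the smoothness is unknown, we use the method of Lepski \cite{lepski}. Let $\cE_1\subset\dots\subset\cE_J$ be ellipsoids whose semi-axes satisfy the bound in \As4. Let $R_n^{(j)}$, $\widetilde R_n^{(j)}$ and $\widehat\Im_j$ correspond to $\cE_j$. For $A_0>0$, put
\[
\widehat\jmath=\min\big\{j:\ d^2(\widehat\Im_j,\widehat\Im_l)\leq A_0\,p\,\widetilde R_n^{(l)}\text{ for all }l\geq j\big\}.
\]

\begin{Theo}\label{t5}
Assume \As1 to \As3, and \As4 for $\cE_j$. There is a constant $C$ such that, if $A_0\geq C$, $n\geq C$ and $1\leq p\leq n^{1/4}$, then with probability at least $1-2Je^{-p}$,
\[
d^2(\widehat\Im_{\widehat\jmath},\Im)\leq7A_0\,p\,R_n^{(j)} .
\]
\end{Theo}

\begin{remark}\rm
At a given confidence level, adaptation to $J$ nested classes costs a factor of order $\log(2J)$ at most. The threshold $A_0$ depends on the constants in the assumptions, but not on $\Gamma$ or on the link.
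\end{remark}

\section{Examples}

Let $\alpha_1\geq\alpha_2\geq\cdots$ be the eigenvalues of $\Gamma$. Two bounds help to evaluate $R_n$. First, for every $D$,
\begin{equation}\label{low}
R_n\geq\tfrac12\min\big\{a_{2D}^2,\ D/(n\alpha_{D+1})\big\}.
\end{equation}
To see this, use in (\ref{rate}) $D$ vectors of $\operatorname{span}(e_1,\dots,e_{2D})$ that are $\Gamma$-orthonormal and orthogonal to the first $D$ eigenfunctions. Second, suppose that $\Vert u\Vert^2\leq\lambda\Vert u\Vert_\Gamma^2+\eta\Vert u\Vert_\cW^2$ on $\cW$, with $\eta\geq a_{D+1}^2$. Then
\begin{equation}\label{up}
R_n\leq\max\{\eta,\ D\lambda/n\}.
\end{equation}
Indeed, on an admissible family, the matrix of the form $\Vert\cdot\Vert^2-\eta\Vert\cdot\Vert_\cW^2$ has at most $D$ positive eigenvalues, each at most $\lambda$.

\bigskip
\noindent\textbf{Example 1.} Let $X$ be Brownian motion, as in the simulations of \cite{ano}. Let $\cE$ be a Sobolev ball of integer order $s\geq1$, without boundary conditions. Then $\alpha_j\asymp j^{-2}$, $a_j\asymp j^{-s}$, and $\Vert u\Vert_\Gamma$ is the $L^2$ norm of $t\mapsto\int_t^1u$. The Sobolev interpolation inequality for this primitive gives $\lambda\asymp D^2$ and $\eta\asymp D^{-2s}$. Hence $R_n\asymp n^{-2s/(2s+3)}$. The function $4t^2$ used in \cite{ano} belongs to every Sobolev space. Its coefficients in the eigenbasis are of exact order $j^{-2}$, which is too slow for the assumptions of \cite{chen}.

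\bigskip
\noindent\textbf{Example 2.} Here the usual choices all lose a power of $n$ in problem (\ref{lin}). Take $a_j=1/j$. Let $\langle e_j,X\rangle$ have variance $j^{-3}/2$ for $j\in\{2,4,8,\dots\}$, and $j^{-2}/2$ otherwise. For $j\in\{2,4,8,\dots\}$, let coordinates $j$ and $2j+1$ have correlation $1/2$. All other correlations are zero. Since $\Gamma$ lies between $1/2$ and $3/2$ times its diagonal, it is comparable to an operator whose first $D$ inverse variances sum to $O(D^3)$. This gives $R_n\lesssim D^{-2}+D^3/n$, and with (\ref{low}), $R_n\asymp n^{-2/5}$.

\emph{The axes of $\cE$.} Take $S=\operatorname{span}(e_1,\dots,e_D)$, and the power of two $j$ with $j\leq D<2j$. For $\beta=e_{2j+1}/(2j+1)$ we have $\Vert P_S\beta\Vert^2\asymp1/D$. The maximum risk is at least of order $D^{-1}+D^3/n$, hence at least of order $n^{-1/4}$.

\emph{Principal components.} The pair $(j,2j+1)$ has an eigenvalue of order $j^{-3}$. Omitting its eigenvector gives a squared bias of order at least $j^{-2}$. Keeping it forces us to keep all unpaired $e_l$ with $l\leq cj^{3/2}$, at a variance of order at least $j^{9/2}/n$. The maximum risk is at least of order $n^{-4/13}$.

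\emph{Simultaneous diagonalization.} If vectors are ordered by the eigenvalues $\mu$, the same argument applies with eigenvalues of orders $j^{-5}$ and $l^{-4}$. It gives $\min\{j^{-2},j^{15/4}/n\}$ for every power of two $j$, hence $n^{-8/23}$. This bound also holds for the penalty $t\Vert\beta\Vert_\cW^2$ with any fixed $t>0$, since it multiplies these coordinates by $\mu/(\mu+t)$.

\section{Proofs}

\subsection{Preliminary results}

The first lemma is stated in a general setting. Let $\cW$ be a Hilbert space with continuous Hilbertian seminorms $\Vert\cdot\Vert$ and $\Vert\cdot\Vert_\Gamma$, the second given by a compact operator. Let $n,R>0$ be real numbers such that
\begin{equation}\label{star}
\sum_i\Vert\psi_i\Vert^2\leq R\Big(n+\sum_i\Vert\psi_i\Vert_\cW^2\Big)\quad\text{for all admissible }(\psi_i).
\end{equation}
Call a subspace \emph{graded} if it has the form $S'=\bigoplus_{k\geq1}S_k'$ with $S'_k\subset\cW_k$, and put
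\[
\cost(S')=\sum_{k\geq1}2^{1-k}\dim S_k' .
\]

\begin{lemma}\label{key}
The construction (\ref{schur}) is well defined, and $\cost(S^{(n)})\leq4$. Let $S'\supset S^{(n)}$ be graded. For every $\beta\in\cW$, the residual $u=\beta-P_{S'}\beta$ satisfies
\[
\Vert u\Vert_\cW^2\leq2\Vert\beta\Vert_\cW^2,\qquad\Vert u\Vert^2\leq4R\Vert\beta\Vert_\cW^2 .
\]
A $\Gamma$-orthonormal basis of $S'$ satisfies $\sum_i\Vert\psi_i\Vert_\cW^2\leq n\cost(S')$, and
\[
V(S')\leq nR\,(1+\cost(S')).
\]
\end{lemma}

\noindent\textit{Proof.} The blocks are orthogonal both in $\cW$ and for $\langle\cdot,\cdot\rangle_\Gamma$. Applying (\ref{star}) to the multiples of a single vector gives
\[
\Vert x\Vert^2\leq R\,(n\Vert x\Vert_\Gamma^2+\Vert x\Vert_\cW^2).
\]
By compactness, $n\Vert x\Vert_\Gamma^2\leq\theta\Vert x\Vert_\cW^2$ on $\cW_0$ for some $\theta<1$. So $-q$ is coercive on $N_0$.

Suppose that $-q$ is coercive on $N_{<k}=N_0\oplus\dots\oplus N_{k-1}$. Then the maximum in (\ref{schur}) is attained at a unique point $x_k(y)$, which is linear in $y$, and
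\[
q(x+y)=q(x-x_k(y))+q_k(y),\qquad x\in N_{<k},\ y\in\cW_k .
\]
Since $q_k$ is negative definite on the finite-dimensional space $N_k$, the form $-q$ is coercive on $N_{<k}\oplus N_k$. By induction, the construction is well defined and
\begin{equation}\label{neg}
\Vert x\Vert^2\leq2R\Vert x\Vert_\cW^2\quad\text{for }x\in\textstyle\bigoplus_{k\geq0}N_k .
\end{equation}

We now bound the cost. The space $F_k=\{y+x_k(y):y\in S_k\}$ has dimension $d_k=\dim S_k$, and $\Vert\cdot\Vert_\Gamma$ is a norm on it. It lies in $\cW_0\oplus\dots\oplus\cW_k$, and $q\geq0$ on it. For $1\leq j\leq\max_kd_k$, let $k(j)=\min\{k:d_k\geq j\}$. Since $\dim F_{k(j)}\geq j$, we can successively choose $\Gamma$-orthonormal vectors $\psi_j\in F_{k(j)}$. They satisfy
\[
\Vert\psi_j\Vert^2\geq2R\Vert\psi_j\Vert_\cW^2,\qquad\Vert\psi_j\Vert_\cW^2\geq n2^{-k(j)} .
\]
The first inequality and (\ref{star}) give $\sum_j\Vert\psi_j\Vert_\cW^2\leq n$. The second then gives $\sum_j2^{-k(j)}\leq1$. Therefore
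\[
\cost(S^{(n)})=\sum_j\sum_{k:\,d_k\geq j}2^{1-k}\leq4\sum_j2^{-k(j)}\leq4 .
\]

Next, decompose $\beta=\sum_k\beta^{(k)}$ and $u=\sum_ku^{(k)}$ along the blocks. We have $u^{(0)}=\beta^{(0)}$. For $k\geq1$, $u^{(k)}$ is the $\Gamma$-orthogonal projection of $\beta^{(k)}$ onto the $\Gamma$-orthogonal complement of $S_k'$ in $\cW_k$. This complement lies in $N_k$, and
\[
\Vert u^{(k)}\Vert_\cW^2\leq n2^{1-k}\Vert u^{(k)}\Vert_\Gamma^2\leq n2^{1-k}\Vert\beta^{(k)}\Vert_\Gamma^2\leq2\Vert\beta^{(k)}\Vert_\cW^2 .
\]
Summing over $k$ and using (\ref{neg}) proves both bounds on $u$.

Finally, $\sum_i\Vert\psi_i\Vert_\cW^2$ does not depend on the $\Gamma$-orthonormal basis of $S'$, so we may choose the basis block by block. A vector from block $k$ has $\Vert\psi\Vert_\cW^2\leq n2^{1-k}$. Summing and using (\ref{star}) ends the proof.\hfill$\Box$

\bigskip
\noindent The next lemma is a version of the hyperrectangle argument of \cite{dlm}, with edges that need not be orthogonal for the loss. We write $\Phi$ for the standard normal distribution function.

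\begin{lemma}\label{cube}
(i) For every $\varrho<R_n$ there is a finite $\cW$-orthogonal family $(v_i)$ such that $(\sqrt n\,v_i)$ is admissible, $\sum_i\Vert v_i\Vert_\cW^2\leq1$ and $\sum_i\Vert v_i\Vert^2\geq\varrho$.

\noindent(ii) Let $\theta$ be a finite vector of independent uniform signs. Suppose that we observe $M\theta$ in standard Gaussian white noise, with $\Vert M\Vert_\infty\leq t$. For any $w_i\in\cH$, every estimator of $\sum_i\theta_iw_i$ has mean squared error at least $2\Phi(-t)\sum_i\Vert w_i\Vert^2$.
\end{lemma}

\noindent\textit{Proof.} (i) Take a family whose ratio in (\ref{rate}) is at least $\varrho$. Mixing it by an orthogonal matrix preserves admissibility and both sums, so we may take it $\cW$-orthogonal. Now divide it by $(n+\sum_i\Vert\psi_i\Vert_\cW^2)^{1/2}$.

(ii) The observation can be simulated from $t\theta+\xi'$, with $\xi'$ standard normal: apply $M/t$ and add independent Gaussian noise of covariance $I-MM^*/t^2$. Given $t\theta+\xi'$, the signs are independent. So the Bayes risk is at least $\sum_i\Vert w_i\Vert^2\,\E[4\pi_i(1-\pi_i)]$, where $\pi_i$ is the posterior probability that $\theta_i=1$. Finally,
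\[
\E[4\pi_i(1-\pi_i)]\geq2\E\min(\pi_i,1-\pi_i)=2\Phi(-t).
\]
\hfill$\Box$

\begin{lemma}[Koltchinskii and Lounici \cite{kl}, Theorem 9]\label{cov}
Consider a centered random vector in a Hilbert space, whose linear forms have sub-Gaussian norms at most $\sigma$ times their standard deviations. Suppose that its covariance $\Sigma$ has norm at most $1$. For $t\geq1$, put $x=(\tr\Sigma+t)/n$. With probability at least $1-e^{-t}$, the empirical second moment operator of $n$ independent copies is within $C(\sqrt x+x)$ of $\Sigma$ in operator norm.
\end{lemma}

\begin{lemma}\label{emp}
Let $(\zeta_i,Y_i)$ be i.i.d., where $\zeta_i$ has sub-exponential norm at most $1$. Let $\Delta$ be the supremum of
\[
\Big|\frac1n\sum_{i=1}^n\zeta_i\,\omega(Y_i)-\E[\zeta_1\omega(Y_1)]\Big|
\]
over $\omega=1$ and $\omega=\cK_h(\cdot-y)$, $y\in\mathbb{R}$. For $x>0$,
\[
P\big(\Delta>C(\sqrt{x/n}+x/n)\big)\leq4e^{-x}.
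\]
In particular, $(\E\Delta^{2p})^{1/p}\leq Cp/n$ for $1\leq p\leq n$.
\end{lemma}

\noindent\textit{Proof.} We have $\cK_h(Y-y)=-\int\mathbf{1}_{\{Y\leq t\}}\cK_h'(t-y)\,dt$. It therefore suffices to treat the supremum $\Delta'$ over the indicators of $(-\infty,t]$. Symmetrize with independent signs $\epsilon_i$. Given the data, and after ordering the $Y_i$, the symmetrized supremum is at most a maximum of absolute partial sums. L\'evy's inequality gives, for $0<\lambda\leq c$,
\[
\E e^{\lambda n\Delta'}\leq2\,\E\exp\Big(2\lambda\Big|\sum_i\epsilon_i\zeta_i\Big|\Big)\leq4e^{Cn\lambda^2}.
\]
Chernoff's bound gives the tail, and integrating the tail gives the moments.\hfill$\Box$

\bigskip
\noindent In the next lemma and in the proof of Theorem \ref{t3}, a $\Gamma$-orthonormal basis $(\psi_j)$ identifies $S$ with $\mathbb{R}^D$. The Euclidean norm $|\cdot|$ then corresponds to $\Vert\cdot\Vert_\Gamma$. We put $Z=(\langle\psi_j,X\rangle)_j$ and $U=P_S\Im$. We say that a matrix is \emph{reduced} if it leaves $U$ invariant and acts as a scalar on $U^\perp$.

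\begin{lemma}\label{pop}
Assume \As1 to \As3. For all $y$, $m_Z(y)\in U$, and the matrices $M_Z(y)$, $r_Zr_Z^\top(y)$ and $C_Z(y)$ are reduced, with norms at most $C$. The matrix $G_Z$ is reduced, with some value $g_0$ on $U^\perp$. If $b_S\leq c$, then $\dim U=K$ and $G_Z\succeq(g_0+\gamma/4)I$ on $U$.
\end{lemma}

\noindent\textit{Proof.} The bounds follow from $0\leq\cK_h\leq C$, $\E ZZ^\top=I$ and $f_\tau\geq\tau$. They also hold with $T$ in place of $Z$. The matrix $B=\E ZT^\top$ has range $U$. By (\ref{reg}) and \As2,
\[
\E(Z|T,Y)=BT,\qquad\E(ZZ^\top|T,Y)=I+B(TT^\top-I)B^\top .
\]
Put $\kappa=f/f_\tau\leq1$ and $F=C_T-\kappa I$. It follows that
\[
m_Z=Bm_T,\qquad M_Z=fI+B(M_T-fI)B^\top,\qquad C_Z=\kappa I+BFB^\top,
\]
and hence
\begin{equation}\label{struct}
2r_Zr_Z^\top+C_Z^2=\kappa^2I+B\big(2r_Tr_T^\top+2\kappa F+FB^\top BF\big)B^\top .
\end{equation}
Taking expectations, we obtain $G_Z=g_0I+BHB^\top$, where
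\[
g_0=\E\kappa^2(Y)-1\leq0,\qquad H=G_T-g_0I-\E\big[F(Y)(I-B^\top B)F(Y)\big].
\]
The matrix $I-B^\top B$ is the $\Gamma$-Gram matrix of the residuals $\beta-P_S\beta$ of a $\Gamma$-orthonormal basis of $\Im$. By \As3 and $\Vert\cdot\Vert_\Gamma\leq\Vert\cdot\Vert$, its norm is at most $b_S^2/\gamma^2$. For $b_S\leq c$ we get $H\succeq\gamma I/2$ and $B^\top B\succeq I/2$, which proves the last claim.\hfill$\Box$

\subsection{Proof of the Theorems}

\subsubsection{Proof of Theorem \ref{t1}}

If $A=0$, take $S=\{0\}$. Otherwise put $H=A\Gamma^{1/2}$ and $\nu=\Vert A\Vert_{hs}^2$. An admissible family satisfies $\sum_i\Vert H\psi_i\Vert^2\leq\nu$, so that
\begin{equation}\label{round}
\sum_i\Vert\psi_i\Vert^2\leq2\Big(\nu+\sum_i\Vert(I-H)\psi_i\Vert^2\Big).
\end{equation}
Since $H$ is compact, $I-H$ has closed range and a finite-dimensional kernel $S_*$. On $S_*$ we have $x=A\Gamma^{1/2}x$, so $\Vert\cdot\Vert_\Gamma$ is a norm there. In this proof, let $\cW$ be the $\Gamma$-orthogonal complement of $S_*$. It is a closed complement of $S_*$. Hence $\Vert x\Vert_\cW=\Vert(I-H)x\Vert$ is a Hilbert norm on it, equivalent to $\Vert\cdot\Vert$.

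By (\ref{round}), Lemma \ref{key} applies with $n=\nu$ and $R=2$. Take $S=S_*\oplus S^{(\nu)}$. For $\beta\in\cH$, put $\beta'=\beta-P_{S_*}\beta\in\cW$. Then
\[
\Vert\beta-P_S\beta\Vert^2=\Vert\beta'-P_{S^{(\nu)}}\beta'\Vert^2\leq8\Vert\beta'\Vert_\cW^2=8\Vert(I-H)\beta\Vert^2 .
\]
Applying (\ref{round}) to the union of $\Gamma$-orthonormal bases of $S_*$ and $S^{(\nu)}$ gives $V(S)\leq2(\nu+4\nu)$.\hfill$\Box$

\subsubsection{Proof of Theorem \ref{t2}}

Lemma \ref{key} bounds the squared bias of $S^{(n)}$ by $4R_n$ and its variance by $5R_n$. For the lower bound, take the $v_i$ of Lemma \ref{cube}(i). All the vectors $\sum_i\theta_iv_i$ belong to $\cE$, and part (ii) applies with $t=1$. We conclude with $2\Phi(-1)>0.3$.

Let $\phi_j$ be the eigenfunctions of $\Gamma$, and let $\eta>0$. Since $\cE$ is compact, there is $D$ such that $\sum_{j>D}\langle x,\phi_j\rangle^2\leq\eta\Vert x\Vert_\cW^2$ on $\cW$. An admissible family satisfies $\sum_i\langle\psi_i,\phi_j\rangle^2\leq1/\alpha_j$. Hence
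\[
R_n\leq\max\Big\{\eta,\ n^{-1}\sum_{j\leq D}\alpha_j^{-1}\Big\},
\]
and $R_n\to0$. A fixed $\Gamma$-orthonormal family of $D$ vectors of $\cW$ gives $\liminf nR_n\geq D/\alpha_1$, so $nR_n\to\infty$.

It remains to build the basis. For $i\leq l$, block $k\geq1$ at sample size $2^i$ is block $k+l-i$ at sample size $2^l$. At the latter size, $S^{(2^i)}$ is therefore graded, with cost at most $4\cdot2^{i-l}$. The space $\overline S_l=\sum_{i=0}^lS^{(2^i)}$ is graded, contains $S^{(2^l)}$, and has cost at most $8$. Let $2^l\leq n<2^{l+1}$. By (\ref{rate}), $2^lR_{2^l}\leq nR_n$. Lemma \ref{key} now gives
\[
\sup_{\beta\in\cE}\mathscr{R}_n(\overline S_l,\beta)\leq4R_{2^l}+9\cdot2^lR_{2^l}/n\leq17R_n .
\]
The spaces $\overline S_l$ increase. Their union is dense, because $R_n\to0$ and $\cW$ is dense in $\cH$. Gram--Schmidt orthonormalization yields $(\chi_j)$.\hfill$\Box$

\subsubsection{Proof of Theorem \ref{t3}}

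Since $\tr\Gamma\leq1$, the Cauchy--Schwarz inequality gives $V(S)\geq D^2\geq1$. As $d\leq1$, we may therefore suppose that $n\geq C$, $b_S\leq c$ and $V(S)\leq n$. In particular, $D\leq\sqrt n$. Put $\delta=n^{-1/4}$. Below, $O(\cdot)$ refers to the operator norm and is uniform in $y$. Let $Q_0$ and $Q_1$ be the Euclidean projectors onto $U$ and $U^\perp$.

\medskip
\noindent\emph{Step 1: a first bound.} Put $\overline Z=(1,Z^\top)^\top$. Apply Lemma \ref{emp}, with $x=10\sqrt n$, to the variables $(a^\top\overline Z)(b^\top\overline Z)/C$. Here $a$ and $b$ range over a $1/4$-net of the unit sphere with at most $9^{D+1}$ points. With probability at least $1-4e^{-\sqrt n}$, the quantities $\widehat f,\widehat m,\widehat M,\widehat\Sigma$ are then within $O(\delta)$ of $f,m_Z,M_Z,I$.

By (\ref{struct}), the average of $(2r_Zr_Z^\top+C_Z^2)(Y_i)$ involves only $K^2+1$ averages of bounded variables, to which Hoeffding's inequality applies. So, on an event $\Omega$ of probability at least $1-Ce^{-\sqrt n}$, the previous bounds hold and $\widehat G=G_Z+O(\delta)$.

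Work on $\Omega$, and put $\widehat A=\widehat\Sigma^{-1}\widehat G=G_Z+O(\delta)$. Its eigenvectors are the images under $\widehat\Sigma^{-1/2}=I+O(\delta)$ of those of the symmetric matrix $\widehat\Sigma^{-1/2}\widehat G\widehat\Sigma^{-1/2}=G_Z+O(\delta)$. By Lemma \ref{pop} and the Davis--Kahan theorem \cite{dk},
\[
\widehat\Im_S=\{u+\Xi u:u\in U\},\qquad\Xi=Q_1\Xi Q_0=O(\delta).
\]
This space is invariant under $\widehat A$, which means that $Q_1\widehat A(Q_0+\Xi)=\Xi\widehat A(Q_0+\Xi)$. Hence
\begin{equation}\label{graph}
\Xi\,(G_Z-g_0I)=Q_1\widehat AQ_0+O(\delta^2).
\end{equation}

\noindent\emph{Step 2: linearization.} The matrix $\widehat A+I$ is an average of sums of two products $A_1\cdots A_l$ with $l\leq4$. Each factor is $\widehat\Sigma^{-1}$, $2\widehat r\,\widehat r^\top(Y_i)$ or $\widehat C(Y_i)$. By Lemma \ref{pop}, each factor is a bounded reduced matrix plus $O(\delta)$. Expanding to first order gives
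\[
Q_1A_1\cdots A_lQ_0=\sum_{j=1}^lt_j\,(Q_1A_jQ_0)\,A_j'+O(\delta^2),
\]
with bounded \emph{scalars} $t_j$ and bounded matrices $A_j'$. Furthermore, $Q_1\widehat\Sigma^{-1}Q_0=-Q_1\widehat\Sigma Q_0+O(\delta^2)$. The matrix $Q_1\widehat r\,\widehat r^\top Q_0$ is $Q_1\widehat m$ times a bounded row vector, and
\[
Q_1\widehat CQ_0=Q_1\widehat MQ_0/\max(\widehat f,\tau)-Q_1\widehat r\,\widehat r^\top Q_0 .
\]
On $U$, the inverse of $G_Z-g_0I$ has norm at most $4/\gamma$. So (\ref{graph}) gives $\Xi=\Xi_1+O(\delta^2)$, where $|v^\top\Xi_1|\leq C\Delta(v)$ for every $v\in\mathbb{R}^D$, with
\[
\Delta(v)=|v^\top Q_1\widehat\Sigma Q_0|+\sup_y|v^\top Q_1\widehat m(y)|+\sup_y|v^\top Q_1\widehat M(y)Q_0| .
\]
By Lemma \ref{pop}, all the averages in $\Delta(v)$ have mean zero. Since $Q_0$ has rank $K$, Lemma \ref{emp} gives $(\E\Delta(v)^{2p})^{1/p}\leq Cp|v|^2/n$.

\medskip
\noindent\emph{Step 3: return to the norm of $\cH$.} Let $W$ be the square root of the matrix $(\langle\psi_i,\psi_j\rangle)$, with rows $w_j^\top$. The element of $S$ with coordinates $x$ has norm $|Wx|$, and $\sum_j|w_j|^2=V(S)$. Since $\Vert\cdot\Vert_\Gamma\leq\Vert\cdot\Vert$, we have on $\Omega$
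\[
d^2(U,\widehat\Im_S)\leq\Vert W\Xi\Vert_\infty^2\leq C\sum_j\Delta(w_j)^2+C\,V(S)\,\delta^4 .
\]
By Minkowski's inequality and $\delta^4=1/n$, the right side has $L^p$ norm at most $CpV(S)/n$. The complement of $\Omega$ contributes at most $(Ce^{-\sqrt n})^{1/p}\leq C/n$. We conclude with $d(\Im,U)\leq b_S$.\hfill$\Box$

\subsubsection{Proof of Theorem \ref{t4}}

\emph{Part (i).} A unit vector of $\Im$ forms an admissible family, so $R_n\geq1/(n+1)$. We may thus suppose that $n\geq C$.

Let $A$ be the operator defined by $Ae_j=a_je_j$. The $\mu_j$ are the squared singular values of $\Gamma^{1/2}A$, so $\mu_{2j-1}\leq\alpha_ja_j^2\leq L^2j^{-2}$. The covariance of $(A\Gamma A+I/n)^{-1/2}AX$ therefore has norm at most $1$ and trace at most $\sum_j\min(1,n\mu_j)\leq C\sqrt n$. Put
\[
[u]^2=\Vert u\Vert_\Gamma^2+\Vert u\Vert_\cW^2/n .
\]
By Lemma \ref{cov}, with probability at least $1-e^{-\sqrt n}$,
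\begin{equation}\label{rel}
|\langle(\widetilde\Gamma-\Gamma)u,v\rangle|\leq Cn^{-1/4}[u][v]\leq\tfrac14[u][v]\quad\text{for all }u,v\in\cW .
\end{equation}
We work on this event.

Each of $\Vert u\Vert_\Gamma^2$ and $\Vert u\Vert_{\widetilde\Gamma}^2$ is at most twice the other plus $2\Vert u\Vert_\cW^2/n$. Let a family be admissible for one of the two operators, with $\sum_i\Vert\psi_i\Vert_\cW^2=nt$. After division by $\sqrt{2+2t}$, it is admissible for the other. Its ratio in (\ref{rate}) is multiplied by $(1+t)/(2+3t)\geq1/3$. Hence
\begin{equation}\label{three}
R_n/3\leq\widetilde R_n\leq3R_n .
\end{equation}

By (\ref{rel}) and the min-max principle, the empirical eigenvalues satisfy $\widetilde\mu_j\leq5\mu_j/4+1/(4n)$. The blocks added in the definition of $\widetilde S$ have $\widetilde\mu\geq n^{-1/2}$, so their total dimension is at most $Cn^{1/4}$. Each of these dimensions costs at most $n^{-1/2}$. Lemma \ref{key}, applied to $\widetilde\Gamma$, gives $\cost(\widetilde S)\leq C$.

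For $v\in\widetilde S$ we have $\Vert v\Vert_\cW^2/n\leq\Vert v\Vert_{\widetilde\Gamma}^2$. Then (\ref{rel}) gives
\begin{equation}\label{equiv}
\tfrac35\Vert v\Vert_\Gamma^2\leq\Vert v\Vert_{\widetilde\Gamma}^2\leq\tfrac53\Vert v\Vert_\Gamma^2,\qquad[v]\leq2\Vert v\Vert_\Gamma .
\end{equation}
Together with Lemma \ref{key} and (\ref{three}), this shows that $V(\widetilde S)\leq CnR_n$, where $V$ is computed with the true $\Gamma$.

We turn to the bias. Let $\beta\in\cE$, and let $u$ be its residual after the $\widetilde\Gamma$-orthogonal projection onto $\widetilde S$. Lemma \ref{key} gives $\Vert u\Vert^2\leq12R_n$ and $\Vert u\Vert_\cW^2\leq2$. Since $u$ has no component in the added blocks, $\Vert u\Vert_{\widetilde\Gamma}^2\leq4n^{-1/2}$, and so $[u]\leq Cn^{-1/4}$. Put $v=P_{\widetilde S}u$, so that $\beta-P_{\widetilde S}\beta=u-v$. As $\langle\widetilde\Gamma u,v\rangle=0$, (\ref{rel}) and (\ref{equiv}) yield
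\[
\Vert v\Vert_\Gamma^2=\langle(\Gamma-\widetilde\Gamma)u,v\rangle\leq Cn^{-1/2}\Vert v\Vert_\Gamma .
\]
Therefore $\Vert v\Vert^2\leq V(\widetilde S)\Vert v\Vert_\Gamma^2\leq CR_n$, and $b_{\widetilde S}^2\leq CR_n$.

Now apply Theorem \ref{t3} conditionally on the second half of the sample. The event where (\ref{rel}) fails contributes at most $e^{-\sqrt n/p}\leq CR_n$. This proves (i).

\medskip
\noindent\emph{Part (ii).} Let $X$ be centered Gaussian with covariance $\Gamma$. Then \As1 and \As2 hold for every EDR space. Let $\beta_1,\dots,\beta_K$ be a $\Gamma$-orthonormal basis of $\Im_0$, and put $P_0=P_{\Im_0}$. The assumptions on $\Im_0$, with $\Vert\cdot\Vert_\Gamma\leq\Vert\cdot\Vert\leq L\Vert\cdot\Vert_\cW$, show that $P_0$ has norm at most $C$ on both $\cH$ and $\cW$.

Take the $v_i$ of Lemma \ref{cube}(i) with $\varrho=R_n/2$. For a small constant $c_0\leq1$ and signs $\theta$, put
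\[
w_i=c_0(I-P_0)v_i,\quad w_\theta=\sum_i\theta_iw_i,\quad
\Im_\theta=\{\beta+\langle\beta,\beta_1\rangle_\Gamma w_\theta:\beta\in\Im_0\}.
\]
All three norms of $w_\theta$ are at most $Cc_0$. For $c_0$ small enough, $\Vert w_\theta\Vert_\Gamma\leq1$, and $\Im_\theta$ satisfies \As4 and the second part of \As3. Since $(\sqrt n\,v_i)$ is admissible, $\sum_i\Vert P_0v_i\Vert_\Gamma^2\leq K/n$. Hence
\begin{equation}\label{mass}
\sum_i\Vert w_i\Vert^2\geq cR_n-C/n .
\end{equation}

With independent standard normal $\varepsilon_k$, define
\[
Y^{(1)}=\langle\beta_1+w_\theta,X\rangle+\varepsilon_1,\qquad Y^{(k)}=\langle\beta_k,X\rangle+\varepsilon_k\quad(k\geq2),
\]
and $Y=h\sum_{k=1}^K2^k\mathbf{1}_{\{Y^{(k)}>0\}}$. The $K$ indices are independent, with variances $s_k^2\in[1,2]$. The response takes $2^K$ equally likely values, at least $2h$ apart. Thus smoothing does not mix these values, and $f(Y)=2^{-K}\cK(0)/h\geq\tau$. It follows that
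\[
G_T=\E[(I-Var(T|Y))^2]=\operatorname{diag}\Big(\frac{2s_k^2}{\pi(1+s_k^2)}\Big)^2\succeq\pi^{-2}I\succeq\gamma I .
\]
So all these laws belong to $\mathscr{P}(\Gamma)$.

The operator $x\mapsto(I-P_0)x-\langle x,\beta_1\rangle_\Gamma w_{\theta'}$ has norm at most $C$. It vanishes on $\Im_{\theta'}$ and maps $\beta_1+w_\theta$ to $w_\theta-w_{\theta'}$. Hence $\Vert w_\theta-w_{\theta'}\Vert\leq Cd(\Im_\theta,\Im_{\theta'})$. If $\widehat\theta$ minimizes $d(\widehat E,\Im_{\theta'})$ over $\theta'$, then
\begin{equation}\label{red}
\Vert w_{\widehat\theta}-w_\theta\Vert\leq C\,d(\widehat E,\Im_\theta).
\end{equation}

Give $\theta$ the uniform prior, and reveal all the $Y^{(k)}$ to the statistician. Given the curves, the only informative part of the data is $M\theta$ plus standard Gaussian noise, where $M=(\langle w_i,X_l\rangle)_{l\leq2n,\,i}$. The covariance of the vector $(\sqrt n\langle w_i,X\rangle)_i$ has norm at most $1$ and trace at most $L^2n$. By Lemma \ref{cov} with $t=1$, we have $\Vert M\Vert_\infty\leq C$ with probability at least $1/2$. On this event, apply Lemma \ref{cube}(ii) conditionally on the curves. With (\ref{mass}) and (\ref{red}), this proves the lower bound. The last assertion follows from $nR_n\to\infty$.\hfill$\Box$

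\subsubsection{Proof of Theorem \ref{t5}}

Assumption \As4 holds for every $\cE_l$ with $l\geq j$, and $R_n^{(l)}$ is nondecreasing in $l$. By Theorem \ref{t4}(i), Markov's inequality and (\ref{three}), there is a constant $C_1$ such that, with probability at least $1-2Je^{-p}$,
\[
d^2(\widehat\Im_l,\Im)\leq C_1pR_n^{(l)}\quad\text{and}\quad R_n^{(l)}/3\leq\widetilde R_n^{(l)}\leq3R_n^{(l)}\qquad\text{for all }l\geq j .
\]
On this event, $d^2(\widehat\Im_j,\widehat\Im_l)\leq12C_1p\widetilde R_n^{(l)}$ for all $l\geq j$. If $A_0\geq12C_1$, then $\widehat\jmath\leq j$, and
\[
d^2(\widehat\Im_{\widehat\jmath},\Im)\leq2A_0p\widetilde R_n^{(j)}+2C_1pR_n^{(j)}\leq7A_0pR_n^{(j)} .
\]
\hfill$\Box$

\end{document}
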